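# THE LIMITS OF CONVERGENCE FROM INSIDE THE FEASIBLE REGION UNDER INFINITELY MANY STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies simulation optimization with countably many stochastic constraints. For finitely many constraints, Hu and Andradóttir (2014) give conditions under which Adaptive Search with Discarding and Penalization (ASDP) converges from inside the feasible region. We determine how far this guarantee extends among models with a compact domain, bounded equicontinuous outputs, and near-optimal points whose slack is uniform over input distributions. In each such model, either ASDP converges from inside almost surely under every input distribution, or every algorithm has an input distribution under which it does so with probability zero. The first case occurs exactly when the optimal value of the sample average approximation is consistent under every input distribution. We also show that their quadratic test problem defeats every algorithm once it has countably many linear constraints with unknown offsets and independent normal noise.

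## 1 INTRODUCTION

This paper asks when an algorithm can approach the optimum through feasible solutions if there are infinitely many stochastic constraints. The problem is

$$\begin{aligned}&\underset{\theta\in\Theta}{\text{Maximize}}\quad f_P(\theta)=E_P[h(\theta,Y)]\\&\text{subject to}\quad g_{j,P}(\theta)=E_P[u_j(\theta,Y)]\le b_j,\quad j\in\mathscr C,\end{aligned}\tag{1}$$

where $\Theta\subset\mathbb R^s$, the set $\mathscr C$ is countable, and the input $Y$ takes values in a Polish space $\mathcal Y$. These sets, together with $h$, $u_j$, and $b_j$, form the *model*. The distribution $P$ is accessible only by sampling and belongs to the set $\mathcal P$ of all Borel probability measures on $\mathcal Y$. Let $v(P)$ be the optimal value of (1). A sequence $\hat\theta_n$ *converges from inside* if it is feasible for all large $n$ and $f_P(\hat\theta_n)\to v(P)$.

When $\mathscr C$ is finite, Hu and Andradóttir (2014) obtain almost sure convergence from inside with their ASDP algorithm. Park and Kim (2015) give a penalty method for discrete problems, and Lin et al. (2020) give a feasible method for convex problems. Abronin, Gasnikov, and Dvinskikh (2026) show that the minimax sample complexity must grow logarithmically with $|\mathscr C|$. A bound of that kind does not preclude almost sure convergence on each fixed problem.

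When $\mathscr C$ is infinite, as with stochastic dominance constraints (Dentcheva and Ruszczyński 2003), a natural approach is sample average approximation (SAA), which replaces $P$ by the empirical measure $\hat P_n$ of $n$ inputs. The closest lower bound that we know is due to Müller, Luo, and Barber (2025, Theorem 4). They consider lower confidence bounds for an infimum of expectations that use $n$ observations and have coverage $1-\alpha$ under every distribution. Such a bound exceeds the empirical infimum on $N\ge n$ observations with probability at most $\alpha+n^2/(2N)$. Shalev-Shwartz et al. (2010) use a similar resampling argument for uniform learnability. Both arguments need a guarantee that holds at one sample size for all distributions.

When only eventual correctness is required, the time of the last error may depend arbitrarily on the distribution. This freedom makes many otherwise impossible testing problems solvable (Cover 1973; Dembo and Peres 1994). It helps here too. Under our assumptions, for any fixed $\varepsilon>0$, one can be eventually feasible and asymptotically $\varepsilon$-optimal even when SAA is inconsistent.

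We show that this freedom does not help at $\varepsilon=0$. For compact, bounded, equicontinuous models with uniform slack (Assumptions 1 and 2), inconsistency of the SAA value at a single distribution implies that every algorithm fails with probability one at some distribution. Conversely, ASDP is eventually feasible and has the same limiting value as SAA. Thus, if any algorithm converges from inside under all distributions, then ASDP does. To our knowledge, the lower bound and this characterization are new.

Section 2 describes the algorithms. Section 3 states and proves the main results. Section 4 treats the test problem of Hu and Andradóttir (2014) and gives further examples. Section 5 concludes.

## 2 THE ALGORITHMS

We first fix notation. Let

$$G_P(\theta)=\sup_{j\in\mathscr C}\,[g_{j,P}(\theta)-b_j],$$

so that $\theta$ is feasible if and only if $G_P(\theta)\le0$. We write $\|\cdot\|$ for the supremum norm and $d(P,Q)=\sup_A|P(A)-Q(A)|$ for the total variation distance.

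Under $\mathbb P_P$, let $Y_1,Y_2,\ldots$ be independent inputs with distribution $P$, and let $U$ be an independent uniform random seed. A *statistic* is a real Borel function of $U$ and finitely many inputs. An *algorithm* is a sequence of Borel maps

$$\hat\theta_n=\hat\theta_n(U,Y_1,\ldots,Y_n)\in\Theta .$$

An algorithm may know the model, and it sees the inputs themselves. The definition therefore covers adaptive search, gradient estimation, and common random numbers, with time counted in steps that draw at most one input. Computation is unrestricted. In particular, we take it that empirical constraints can be checked for all $j$.

Algorithm 1 restates ASDP, with every sampled point accepted and with $\mathscr C$ allowed to be infinite. For a retained point $\theta$, let $\hat f(\theta)$ and $\hat g_j(\theta)$ be its current sample means, and let $\hat G(\theta)=\sup_j[\hat g_j(\theta)-b_j]$. A point sampled twice is treated as two points.

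**Algorithm 1** ASDP (Hu and Andradóttir 2014). At stage $i=1,2,\ldots$:

1. Sample $\theta_i\in\Theta$ and add it to the retained set.
2. Simulate until every retained point has at least $K(i)$ observations.
3. Choose a retained point $\theta_i^*$ that maximizes $F_i(\theta)=\hat f(\theta)-\lambda_i\mathbb 1\{\hat G(\theta)>-\xi_i\}$, and recommend it.
4. If $\hat G(\theta_i^*)\le-3\xi_i$, discard every $\theta$ with $F_i(\theta_i^*)-F_i(\theta)>\delta_i$.
5. Take any finite number of further observations at retained points.

## 3 CONVERGENCE ANALYSIS

This section gives the lower bound and the matching guarantee for ASDP, under the following assumptions.

**Assumption 1** The set $\Theta$ is compact. The functions $h$ and $u_j-b_j$ are Borel and bounded in absolute value by a constant $B$. The functions $h(\cdot,y)$ and $u_j(\cdot,y)$, over all $j$ and $y$, have a common modulus of continuity.

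**Assumption 2** For each $\varepsilon>0$ there is $\Delta(\varepsilon)>0$ such that every $P\in\mathcal P$ admits a point $\theta$ with $G_P(\theta)\le-\Delta(\varepsilon)$ and $f_P(\theta)\ge v(P)-\varepsilon$.

**Assumption 3** In ASDP, each point $\theta_i$ has its own stream of independent inputs with distribution $P$, and this stream is independent of $\theta_i$. Almost surely (a.s.), every nonempty relatively open subset of $\Theta$ is sampled infinitely often. Moreover, $\lambda_i\to\infty$, $K(i)\ge i^c$, $\delta_i=D_1i^{-\gamma_1}$, and $\xi_i=D_2i^{-\gamma_2}$, where $D_1,D_2>0$ and $0<\gamma_1,\gamma_2<c/2$.

Assumption 1 requires no continuity in $y$ or $j$. Assumption 2 is the interior condition of Hu and Andradóttir (2014), made uniform in $P$. It holds, for example, if $\Theta$ is convex, $h$ is concave in $\theta$, each $u_j$ is convex in $\theta$, and some $\theta_0$ satisfies $\sup_{j,y}[u_j(\theta_0,y)-b_j]<0$. To see this, move an optimal point a fraction $\min\{1,\varepsilon/(2B)\}$ of the way to $\theta_0$. Assumption 3 concerns only the implementation, and it allows the sampling strategy and parameters of their experiments.

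Lemma 2 below shows that the SAA value $v(\hat P_n)$ converges a.s. to a constant $w(P)\le v(P)$. Our main result is the following lower bound.

**Theorem 1** Suppose Assumptions 1 and 2 hold and $w(P)<v(P)$ for some $P\in\mathcal P$. Then for every algorithm there is $Q\in\mathcal P$ such that, $\mathbb P_Q$-a.s.,

$$\hat\theta_n\text{ is infeasible infinitely often}\qquad\text{or}\qquad\limsup_{n\to\infty}f_Q(\hat\theta_n)<v(Q).\tag{2}$$

**Theorem 2** Suppose Assumptions 1, 2, and 3 hold. For every $P\in\mathcal P$, a.s., $\theta_i^*$ is feasible for all large $i$ and $f_P(\theta_i^*)\to w(P)$.

The two theorems immediately give the characterization.

**Corollary 1** Under Assumptions 1, 2, and 3, the following are equivalent.

(a) Some algorithm converges from inside with positive probability under every $P\in\mathcal P$.

(b) ASDP converges from inside a.s. under every $P\in\mathcal P$.

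(c) $v(\hat P_n)\to v(P)$ a.s. under every $P\in\mathcal P$.

Note that (a) requires no rate, and no positive lower bound on the success probability that is uniform in $P$. The next result shows that the obstruction disappears if either feasibility or optimality is slightly relaxed.

**Proposition 1** Suppose Assumptions 1 and 2 hold.

(a) Some algorithm satisfies $f_P(\hat\theta_n)\to v(P)$ and $\limsup_nG_P(\hat\theta_n)\le0$ a.s. under every $P$.

(b) For each $\varepsilon>0$, some algorithm is eventually feasible and satisfies $\liminf_nf_P(\hat\theta_n)\ge v(P)-\varepsilon$ a.s. under every $P$.

Assumptions 1 and 2 are in force for the rest of this section, except in Lemma 4.

### 3.1 The Limit of the Sampled Problem

We repeatedly use two standard facts.

* **Concentration** (McDiarmid 1989). Suppose $Z_n$ is a function of $n$ independent variables, and changing one of them changes $Z_n$ by at most $a/n$. Then $\mathbb P(|Z_n-EZ_n|>t)\le2e^{-2nt^2/a^2}$. For fixed $a$, the Borel–Cantelli lemma gives $Z_n-EZ_n\to0$ a.s.
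* **Equicontinuity.** If functions $\chi_n$ on a compact metric space have a common modulus of continuity and $\limsup_n\chi_n\le0$ on a dense set, then $\limsup_n\sup\chi_n\le0$. This follows by taking finite nets.

Fix a dense sequence $D$ in $\Theta$, and define $H_{n,P}(\theta)=E_P[G_{\hat P_n}(\theta)]$. The functions $f_P$, $G_P$, and $H_{n,P}$ inherit the modulus of continuity in Assumption 1. The monotonicity in part (a) below is the familiar monotonicity of SAA bias (Norkin, Pflug, and Ruszczyński 1998; Mak, Morton, and Wood 1999).

**Lemma 1**

(a) $H_{n,P}$ decreases uniformly to a function $H_P\ge G_P$.

(b) $\|f_{\hat P_n}-f_P\|\to0$ and $\|G_{\hat P_n}-H_P\|\to0$ a.s.

(c) Each of $\|f_P-f_Q\|$, $\|G_P-G_Q\|$, and $\|H_P-H_Q\|$ is at most $2B\,d(P,Q)$.

(d) For each $\theta$, the map $P\mapsto H_P(\theta)$ is convex.

*Proof.* The map $P\mapsto G_P(\theta)$ is convex, and $\hat P_{n+1}$ is the average of its $n+1$ leave-one-out empirical measures. Hence $H_{n+1,P}\le H_{n,P}$. The expectation of a supremum is at least the supremum of the expectations, so $H_{n,P}\ge G_P$. Equicontinuity completes (a).

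Concentration with $a=2B$ gives the convergence in (b) at each point of $D$, and equicontinuity makes it uniform.

Part (c) is clear for $f$ and $G$. For $H$, couple the inputs so that each pair differs with probability $d(P,Q)$. This gives $\|H_{n,P}-H_{n,Q}\|\le2B\,d(P,Q)$ for all $n$.

For (d), let $0<\alpha<1$. Sample from $R=\alpha P+(1-\alpha)Q$ by tossing a coin to choose between a $P$-stream and a $Q$-stream. If $N$ of the first $n$ inputs come from the former, then

$$G_{\hat R_n}\le\frac Nn\,G_{\hat P_N}+\frac{n-N}{n}\,G_{\hat Q_{n-N}}.$$

Let $n\to\infty$ and apply (b). ∎

For functions $\phi,\Gamma$ on $\Theta$, put $\operatorname{val}(\phi,\Gamma)=\sup\{\phi(\theta):\Gamma(\theta)<0\}$. Assumption 2 gives $v(P)=\operatorname{val}(f_P,G_P)$. Define

$$w(P)=\operatorname{val}(f_P,H_P)\le v(P).$$

Call the pairs $(f_P,G_P)$ and $(f_P,H_P)$, for $P\in\mathcal P$, *admissible*.

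**Lemma 2**

(a) $v(\hat P_n)\to w(P)$ a.s.

(b) For each admissible $(\phi,\Gamma)$ and each $\varepsilon>0$, some $\theta$ has $\Gamma(\theta)\le-\Delta(\varepsilon)$ and $\phi(\theta)\ge\operatorname{val}(\phi,\Gamma)-\varepsilon$.

(c) Suppose the pairs $(\phi_k,\Gamma_k)$ are admissible, and that $\phi_k'\ge\phi_k-o(1)$ and $\Gamma_k'\le\Gamma_k+o(1)$ uniformly on $\Theta$. Then $\operatorname{val}(\phi_k',\Gamma_k')\ge\operatorname{val}(\phi_k,\Gamma_k)-o(1)$.

*Proof.* Fix an outcome on which Lemma 1(b) holds. Each $\theta$ with $H_P(\theta)<0$ is eventually feasible for $\hat P_n$, so $\liminf_nv(\hat P_n)\ge w(P)$.

Now take the points supplied by Assumption 2 for the measures $\hat P_n$. Pass to a subsequence along which these points converge and $v(\hat P_n)$ tends to its upper limit. The limit point $\theta$ satisfies

$$H_P(\theta)\le-\Delta(\varepsilon),\qquad f_P(\theta)\ge\limsup_nv(\hat P_n)-\varepsilon.$$

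Since $\varepsilon$ is arbitrary, this proves (a). It also proves (b) for $(f_P,H_P)$. For $(f_P,G_P)$, part (b) is Assumption 2.

For (c), the point given by (b) for $(\phi_k,\Gamma_k)$ satisfies $\Gamma_k'<0$ and $\phi_k'\ge\operatorname{val}(\phi_k,\Gamma_k)-2\varepsilon$ when $k$ is large. ∎

By Lemmas 1(c) and 2(c), $v$ is continuous in total variation.

A *test function* is a bounded Borel function $\varphi:\mathcal Y^n\to\mathbb R$, for some $n$. Write $Q[\varphi]=\int\varphi\,dQ^n$. For a family $\Phi$ of test functions, say that $Q_k\to Q$ *on* $\Phi$ if $Q_k[\varphi]\to Q[\varphi]$ for all $\varphi\in\Phi$.

For $\theta\in D$, each of $f_Q(\theta)$, $g_{j,Q}(\theta)$, and $H_{n,Q}(\theta)$ has the form $Q[\varphi]$. Let $\Phi_0$ be the countable family of these test functions, and suppose $Q_k\to Q$ on $\Phi_0$. Since $G$ is a supremum over $j$ and $H$ is an infimum over $n$, equicontinuity gives, uniformly on $\Theta$,

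$$f_{Q_k}=f_Q+o(1),\qquad G_Q\le G_{Q_k}+o(1),\qquad H_{Q_k}\le H_Q+o(1).\tag{3}$$

Lemma 2(c) then yields

$$\limsup_kv(Q_k)\le v(Q),\qquad\liminf_kw(Q_k)\ge w(Q).\tag{4}$$

### 3.2 Hiding a Decrease in the Optimal Value

The resampling arguments cited in Section 1 replace $Q$ by a large empirical measure. This lowers the optimal value to about $w(Q)$ and is hard to detect. However, it also closes the gap between $v$ and $w$, because SAA is consistent under finitely supported distributions. To force infinitely many errors, we need a perturbation that leaves a gap and can therefore be repeated.

**Lemma 3** Let $w(Q)<t<v(Q)$, and let $\Phi$ be a countable family of test functions. There are $R_m\in\mathcal P$ such that

$$R_m\to Q\text{ on }\Phi,\qquad v(R_m)=t,\qquad w(R_m)\to w(Q).\tag{5}$$

*Proof.* We may assume $\Phi\supset\Phi_0$. Draw $Y_1,Y_2,\ldots$ independently from $Q$, and let $D^{(m)}$ consist of the first $m$ points of $D$. Since $H_{m,Q}\ge H_Q$, monotone convergence provides a finite set $J_m\subset\mathscr C$ with

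$$E\max_{j\in J_m}[g_{j,\hat Q_m}(\theta)-b_j]\ge H_Q(\theta)-1/m,\qquad\theta\in D^{(m)}.$$

Choose a finite Borel partition of $\mathcal Y$ such that each $u_j(\theta,\cdot)$ with $j\in J_m$ and $\theta\in D^{(m)}$ varies by at most $1/m$ on each cell. Let $A_{m,k}$ be the cell containing $Y_k$. It has positive $Q$-measure a.s. For $\alpha\in[0,1]$, define

$$S_{m,\alpha}=\frac1m\sum_{k=1}^m\big[(1-\alpha)Q+\alpha\,Q(\,\cdot\mid A_{m,k})\big].$$

The summands are independent random probability measures. Each takes finitely many values and has mean $Q$. We claim that

$$E\,G_{S_{m,1}}(\theta)\ge H_Q(\theta)-2/m\quad\text{for }\theta\in D^{(m)},\tag{6}$$

$$E\,H_{S_{m,\alpha}}(\theta)\ge H_Q(\theta)\quad\text{for }\theta\in\Theta,\tag{7}$$

$$\big|E\,S_{m,\alpha}[\varphi]-Q[\varphi]\big|\le n^2\|\varphi\|/m\quad\text{for test functions }\varphi\text{ on }\mathcal Y^n.\tag{8}$$

Inequality (6) holds because $|g_{j,S_{m,1}}(\theta)-g_{j,\hat Q_m}(\theta)|\le1/m$ for $j\in J_m$. Inequality (7) is Lemma 1(d) applied to a finite convex combination. For (8), expand $S_{m,\alpha}^n$ as an average of $m^n$ product measures. Each term with distinct indices has mean $Q^n$, and the other terms form a fraction at most $n^2/(2m)$ of the total.

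The three random quantities in (6)–(8) are Lipschitz functions of the measure in total variation, with constants $2B$, $2B$, and $2n\|\varphi\|$. Changing one cell $A_{m,k}$ moves $S_{m,\alpha}$ by at most $1/m$. By concentration, each quantity therefore differs from its mean by $o(1)$ a.s.

Fix an outcome on which this holds for all $\theta\in D$, all rational $\alpha$, and all $\varphi\in\Phi$. Since $d(S_{m,\alpha},S_{m,\alpha'})\le|\alpha-\alpha'|$, equicontinuity applies in $(\theta,\alpha)$. Thus, uniformly in these variables and for each $\varphi\in\Phi$,

$$H_Q\le G_{S_{m,1}}+o(1),\qquad H_Q\le H_{S_{m,\alpha}}+o(1),\qquad S_{m,\alpha}[\varphi]=Q[\varphi]+o(1).\tag{9}$$

By (3), $\|f_{S_{m,1}}-f_Q\|\to0$. The first part of (9) and Lemma 2(c) now give $v(S_{m,1})\le w(Q)+o(1)$. Hence, for large $m$,

$$v(S_{m,1})<t<v(Q)=v(S_{m,0}).$$

The map $\alpha\mapsto v(S_{m,\alpha})$ is continuous, so some $R_m=S_{m,\alpha_m}$ has $v(R_m)=t$. By (9), $R_m\to Q$ on $\Phi$. By (3) and the second part of (9), both $\|f_{R_m}-f_Q\|$ and $\|H_{R_m}-H_Q\|$ tend to zero. Applying Lemma 2(c) in both directions gives $w(R_m)\to w(Q)$. ∎

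### 3.3 Proof of the Lower Bound

We combine infinitely many perturbations by a Baire category argument. The idea comes from the classical examples, due to Adian and Novikov, of semicontinuous functions that cannot be split into countably many continuous pieces; see van Mill and Pol (1995) and Solecki (1998). To reach probability zero, we also use the majority argument from probabilistic computability, which goes back to de Leeuw et al. (1956).

We need three facts from Kechris (1995, Theorems 3.11, 13.11, and 17.23):

* A $G_\delta$ subset of a Polish space is Polish.
* Countably many real Borel functions on a Polish space can be made continuous by a finer Polish topology with the same Borel sets.
* The probability measures on a Polish space form a Polish space under weak convergence.

The next lemma is stated for general functionals because we use it again in Section 4.

**Lemma 4** Let $\mathcal Q\subset\mathcal P$ be weakly closed, and let $v,w:\mathcal Q\to\mathbb R$ satisfy $w<v$ at some point. Suppose that:

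(i) for some countable family $\Phi_0$ of test functions, (4) holds whenever $Q_k\to Q$ in $\mathcal Q$ both weakly and on $\Phi_0$;

(ii) whenever $Q\in\mathcal Q$, $w(Q)<t<v(Q)$, and $\Phi$ is a countable family of test functions, some sequence $R_m\in\mathcal Q$ satisfies (5).

Then for any statistics $V_1,V_2,\ldots$ there is $Q\in\mathcal Q$ with

$$\mathbb P_Q\Big(\sup_{n\ge N}V_n=v(Q)\Big)=0\quad\text{for every }N.$$

*Proof. Step 1: two topologies.* Choose a countable algebra $\mathcal A$ of events, each depending on $U$ and finitely many inputs, that generates the product $\sigma$-field and contains $\{V_n>r\}$ for all $n$ and all rational $r$. For $C\in\mathcal A$, integrating out $U$ shows that $\mathbb P_Q(C)=Q[\varphi_C]$ for a test function $\varphi_C$.

Refine the topology of each $\mathcal Y^n$ to a Polish topology with the same Borel sets, so that all the $\varphi_C$ and all members of $\Phi_0$ are continuous. Let $\mathcal P_n$ be the Polish space of probability measures on the refined $\mathcal Y^n$.

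The image of $\mathcal Q$ under $Q\mapsto(Q^n)_{n\ge1}$ is closed in $\prod_n\mathcal P_n$. Indeed, suppose $Q_k^n\to\mu_n$ in $\mathcal P_n$ for every $n$. These limits also hold weakly in the original topologies. Therefore $\mu_1\in\mathcal Q$, and $\mu_n=\mu_1^n$ because weak convergence passes to product measures.

This embedding gives $\mathcal Q$ a Polish topology $\tau$ in which every map $Q\mapsto\mathbb P_Q(C)$, $C\in\mathcal A$, is continuous. The topology $\tau$ is second countable and is generated by maps $Q\mapsto Q[\varphi]$. Hence $\tau$-convergence is convergence on some countable family $\Phi$ of test functions.

By (i), $v$ is upper semicontinuous and $w$ is lower semicontinuous for $\tau$. The graph of $v$ is a $G_\delta$ set, since it is the intersection of the closed set $\{(Q,x):x\le v(Q)\}$ with the open sets $\{(Q,x):v(Q)<x+1/k\}$. The same holds for $w$, and therefore for the pair $(v,w)$. Consequently, the topology $\tau'$ generated by $\tau$, $v$, and $w$ is Polish. The set $\mathcal O=\{w<v\}$ is nonempty and $\tau'$-open.

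*Step 2: a countable cover.* Let $E_{Q,N}=\{\sup_{n\ge N}V_n=v(Q)\}$. For $C\in\mathcal A$, define

$$\mathcal M_{C,N}=\big\{Q\in\mathcal O:\ \mathbb P_Q(C\cap E_{Q,N})>\tfrac12\mathbb P_Q(C)\big\}.$$

Suppose $Q\in\mathcal O$ and $p=\mathbb P_Q(E_{Q,N})>0$. Since $\mathcal A$ generates the $\sigma$-field, some $C\in\mathcal A$ has $\mathbb P_Q(C\triangle E_{Q,N})<p/4$. Then $Q\in\mathcal M_{C,N}$. By Baire's theorem, it suffices to show that each $\mathcal M_{C,N}$ is nowhere dense in $(\mathcal O,\tau')$.

*Step 3: nowhere density.* Let $W\subset\mathcal O$ be a $\tau'$-open set containing some $Q\in\mathcal M_{C,N}$. We find a nonempty open subset of $W$ that misses $\mathcal M_{C,N}$. For some $\tau$-neighborhood $W_0$ of $Q$ and some $\varepsilon>0$,

$$W\supset\{R\in W_0:\ |v(R)-v(Q)|<\varepsilon,\ |w(R)-w(Q)|<\varepsilon\}.$$

Choose $t$ and a rational $r$ with $\max\{w(Q),v(Q)-\varepsilon\}<t<r<v(Q)$. On $E_{Q,N}$, some $V_n$ with $n\ge N$ exceeds $r$. Thus, for large enough $L$, the event

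$$A=C\cap\bigcup_{n=N}^L\{V_n>r\}\in\mathcal A$$

satisfies $\mathbb P_Q(A)>\frac12\mathbb P_Q(C)$. The set

$$W'=\big\{R\in W:\ v(R)<r,\ \mathbb P_R(A)>\tfrac12\mathbb P_R(C)\big\}$$

is $\tau'$-open. It is nonempty because it contains the measures $R_m$ from (ii) for large $m$.

If $R\in W'$, then $A$ is disjoint from $E_{R,N}$, since $v(R)<r$. As $A\subset C$, it follows that $\mathbb P_R(C\cap E_{R,N})<\frac12\mathbb P_R(C)$. Hence $R\notin\mathcal M_{C,N}$. ∎

*Proof of Theorem 1.* Given the algorithm, define

$$V_n=\frac1n\sum_{k=n+1}^{2n}h(\hat\theta_n,Y_k)-n^{-1/4}.$$

Conditionally on $\hat\theta_n$, the average differs from $f_Q(\hat\theta_n)$ by more than $n^{-1/4}$ with probability at most $2e^{-\sqrt n/(2B^2)}$. So under every $Q$, a.s. for all large $n$,

$$f_Q(\hat\theta_n)-2n^{-1/4}\le V_n\le f_Q(\hat\theta_n).$$

On such an outcome, if (2) fails, then $V_n\le v(Q)$ eventually and $\limsup_nV_n=v(Q)$. This implies $\sup_{n\ge N}V_n=v(Q)$ for some $N$. By (4) and Lemma 3, Lemma 4 applies with $\mathcal Q=\mathcal P$. It supplies a $Q$ under which this event has probability zero. ∎

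### 3.4 Proofs of the Positive Results

The bias $H_{n,P}-H_P$ need not vanish as fast as the margin $\xi_i$. The proof below uses only that this bias is nonnegative and decreases to zero.

*Proof of Theorem 2.* Let $\hat f_{k,n}$ and $\hat G_{k,n}$ be the estimates at $\theta_k$ from the first $n$ inputs of its stream. Consider the inequalities

$$|\hat f_{k,n}-f_P(\theta_k)|\le\frac{\delta_i}2,\qquad|\hat G_{k,n}-H_{n,P}(\theta_k)|\le\frac{\xi_i}2\qquad\text{for all }k\le i,\ n\ge K(i).\tag{10}$$

By concentration, conditionally on $\theta_k$, the probability that (10) fails is at most

$$2i\sum_{n\ge i^c}\Big(e^{-n\delta_i^2/(8B^2)}+e^{-n\xi_i^2/(8B^2)}\Big).$$

This is summable in $i$ because $c>2\max\{\gamma_1,\gamma_2\}$. We may therefore restrict attention to late stages, at which (10) holds and $\lambda_i>2B$.

Call a retained point $\theta$ with $n$ observations *secure* at stage $i$ if $H_{n,P}(\theta)\le-2\xi_i$. A secure point is unpenalized by (10). It stays secure as long as it is retained, because both $H_{n,P}$ and $\xi_i$ are nonincreasing.

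Suppose a secure point $\theta$ is discarded at stage $i$. Then $\hat G(\theta_i^*)\le-3\xi_i$, so $\theta_i^*$ is secure by (10). Also $\hat f(\theta_i^*)>\hat f(\theta)+\delta_i$, so $f_P(\theta_i^*)>f_P(\theta)$. Since $\theta_i^*$ is retained, the best true objective value among secure retained points never decreases.

Fix $\varepsilon>0$. The open set $\{H_P<-\Delta(\varepsilon)/2,\ f_P>w(P)-2\varepsilon\}$ is nonempty by Lemma 2(b), so it is sampled infinitely often. By Lemma 1(a) and $\xi_i\to0$, a point sampled from it at a sufficiently late stage is secure. From then on, there is always a secure retained point with $f_P>w(P)-2\varepsilon$.

Since $\lambda_i>2B$, the point $\theta_i^*$ is then unpenalized, and (10) gives

$$f_P(\theta_i^*)\ge w(P)-2\varepsilon-\delta_i,\qquad G_P(\theta_i^*)\le H_P(\theta_i^*)\le-\xi_i/2<0.$$

The second chain shows that $\theta_i^*$ is feasible and that $f_P(\theta_i^*)\le w(P)$. Since $\varepsilon$ is arbitrary, the result follows. ∎

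*Proof of Proposition 1.* Let $\tilde G_n(\theta)$ be the maximum of $g_{j,\hat P_n}(\theta)-b_j$ over the first $n$ constraints. At a fixed $\theta$, the probability that one of these estimates errs by more than $n^{-1/4}$ is at most $2ne^{-\sqrt n/(2B^2)}$. The Borel–Cantelli lemma and equicontinuity give $\|\tilde G_n-G_P\|\to0$ a.s.

Put $\eta=0$ for (a) and $\eta=\Delta(\varepsilon)/2$ for (b). The open set $\{\tilde G_n<-\eta\}$ is nonempty, by Assumption 2 applied to $\hat P_n$. Let $\hat\theta_n$ be the first point of $D$ in this set at which $f_{\hat P_n}$ is within $1/n$ of its supremum over the set.

Every $\theta$ with $G_P(\theta)<-\eta$ eventually belongs to the set. Therefore, a.s.,

$$\limsup_nG_P(\hat\theta_n)\le-\eta,\qquad\liminf_nf_P(\hat\theta_n)\ge\sup\{f_P(\theta):G_P(\theta)<-\eta\}.$$

Assumption 2 now gives (b), and it gives $\liminf_nf_P(\hat\theta_n)\ge v(P)$ in case (a). Finally, all cluster points of $\hat\theta_n$ are feasible, so $\limsup_nf_P(\hat\theta_n)\le v(P)$. ∎

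## 4 ANALYSIS OF EXAMPLES

Hu and Andradóttir (2014) test ASDP on a quadratic objective with one linear constraint, observed with $\mathscr N(0,10)$ noise. We replace that constraint by countably many:

$$\underset{\theta\in[-10,10]}{\text{Maximize}}\quad100-\theta^2\qquad\text{subject to}\qquad E_P[\theta+\psi_j(Y)]\le b_j,\quad j\in\mathscr C.\tag{11}$$

Let $T(P)=\sup_j(P[\psi_j]-b_j)$, where $P[\psi_j]=E_P[\psi_j(Y)]$. In each instance of (11) below, $T(P)\in[0,2]$. The optimal solution is then $-T(P)$, and $v(P)=100-T(P)^2$.

We first keep their normal noise. This case lies outside Assumption 1, and it shows that the obstruction does not require unknown noise shapes or dependence between constraints.

**Theorem 3** In (11), let $\mathcal Y=\mathbb R^{\mathbb N}$, $\psi_j(y)=y_j$, and $b_j=0$ for $j\in\mathbb N$. For $\mu\in[0,1]^{\mathbb N}$, let $P_\mu=\bigotimes_j\mathscr N(\mu_j,10)$. For every algorithm there is $\mu$ such that (2) holds a.s. under $Q=P_\mu$.

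*Proof.* We apply Lemma 4 to $\mathcal Q=\{P_\mu:\mu\in[0,1]^{\mathbb N}\}$, with $v(P_\mu)=100-(\sup_j\mu_j)^2$ and with the constant functional $w\equiv99$. The map $\mu\mapsto P_\mu$ is continuous and injective on a compact space. Hence $\mathcal Q$ is weakly closed, and weak convergence in $\mathcal Q$ is coordinatewise convergence of $\mu$. This gives (i).

For (ii), let $99<t<v(P_\mu)$, so that $x=\sqrt{100-t}$ lies in $(\sup_j\mu_j,1)$. Obtain $R_m$ from $P_\mu$ by changing $\mu_m$ to $x$. Then $v(R_m)=t$.

For fixed $n$, the likelihood ratio $L_m=dR_m^n/dP_\mu^n$ depends only on the $m$th coordinates of the inputs. The variables $L_m-1$ are therefore orthogonal in $L^2(P_\mu^n)$, and their squared norms are at most $e^{n/10}$. By Bessel's inequality they converge weakly to zero. Thus $R_m[\varphi]\to P_\mu[\varphi]$ for every test function $\varphi$, which proves (ii).

Now take $V_n=100-\hat\theta_n^2$. If (2) fails, then $\sup_{n\ge N}V_n=v(Q)$ for some $N$. Lemma 4 gives a $Q$ under which this has probability zero. ∎

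Next let the $\psi_j:\mathcal Y\to[0,1]$ be Borel, and let $b_j\in[-1,0]$. Then Assumptions 1 and 2 hold, with $\theta_0=-3$. The family $\{\psi_j\}$ is *universal Glivenko–Cantelli* if $\sup_j|\hat P_n[\psi_j]-P[\psi_j]|\to0$ a.s. under every $P$. For countable, uniformly bounded Borel families on a Polish space, van Handel (2013, Theorem 1.3) shows that this property is equivalent to total boundedness in $L^1(P)$ for every $P$.

**Corollary 2** Let the $\psi_j$ in (11) take values in $[0,1]$. If $\{\psi_j\}$ is universal Glivenko–Cantelli, then under Assumption 3, ASDP converges from inside a.s. for every $b\in[-1,0]^{\mathscr C}$ and every $P$. Otherwise, the conclusion of Theorem 1 holds for some such $b$.

*Proof.* In the first case $T(\hat P_n)\to T(P)$ a.s., and Theorem 2 applies.

In the second case there are $P$, $\eta>0$, and a sequence $\psi_{j_k}$ that is $\eta$-separated in $L^1(P)$, and hence in $L^2(P)$. Pass to a subsequence that converges weakly in $L^2(P)$ to a function $\psi$ with values in $[0,1]$. Put

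$$d_k=\psi_{j_k}-\psi-P[\psi_{j_k}-\psi].$$

Then $|d_k|\le2$, $P[d_k]=0$, $d_k\to0$ weakly, and $\liminf_kP[d_k^2]\ge\eta^2/4$.

Let $b_j=P[\psi_j]-1$, so that $T(P)=1$. Let $Q_k$ have density $1+d_k/2$ with respect to $P$. Then

$$T(Q_k)\ge1+\tfrac12P[d_k\psi_{j_k}]=1+\tfrac12P[d_k^2]+o(1).$$

For fixed $n$, the densities $dQ_k^n/dP^n$ are uniformly bounded. They converge weakly to 1 in $L^2(P^n)$, as one checks on product functions. Regarding $T(\hat P_n)$ as a bounded function of $n$ inputs, we obtain

$$E_P[T(\hat P_n)]=\lim_kE_{Q_k}[T(\hat P_n)]\ge\liminf_kT(Q_k)\ge1+\eta^2/8$$

for every $n$. By bounded convergence, $T(\hat P_n)$ does not converge a.s. to $T(P)$. Hence $w(P)<v(P)$, and Theorem 1 applies. ∎

For a single right-hand side, condition (c) of Corollary 1 is strictly weaker than a uniform law of large numbers, even when no constraint is redundant.

**Example 1** Let $Y=(M,Z_1,Z_2,\ldots)$, with $M\in\{0,1,\ldots\}$ and $Z_j\in\{0,1\}$. In (11), take $b=0$, $\psi_0=1/2$, and $\psi_j=(\mathbb 1\{M=j\}+Z_j)/2$ for $j\ge1$. Each constraint is the only binding one under some point mass. For every $Q$ and $J$,

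$$0\le T(Q)-\max_{0\le j\le J}Q[\psi_j]\le Q(M>J)/2.$$

Applying this to $P$ and $\hat P_n$ shows that SAA is always consistent. Thus ASDP converges from inside under every $P$.

However, let $M=0$ and let the $Z_j$ be independent fair bits. Then $P[\psi_j]=1/4$ for $j\ge1$, while $\sup_{j\ge1}\hat P_n[\psi_j]=1/2$ a.s. So the family is not universal Glivenko–Cantelli. The same calculation shows that deleting the deterministic constraint $j=0$ puts the model under Theorem 1.

Finally, Assumption 2 cannot simply be omitted from Corollary 1.

**Example 2** Let $\Theta=\{0,1\}$, $\mathcal Y=\{0,1\}^{\mathbb N}$, $h(\theta,y)=\theta$, $u_j(\theta,y)=\theta y_j$, and $b_j=3/4$. Under independent fair bits, the optimal value is 1 and the SAA value is 0 a.s. Now recommend $\theta=1$ exactly when $\max_{j\le n}\hat P_n[y_j]\le3/4+n^{-1/4}$. Under every $P$, these $n$ estimates are a.s. eventually all within $n^{-1/4}$ of their means. The recommendation is therefore eventually feasible and optimal.

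## 5 CONCLUSION

We have characterized convergence from inside the feasible region for countably many stochastic constraints, in compact, bounded, equicontinuous models with uniform slack. An algorithm with this property under all input distributions exists exactly when the SAA value is consistent under all of them, and ASDP is then such an algorithm. Otherwise, every algorithm has a distribution under which, almost surely, it is infeasible infinitely often or eventually stays bounded away from the optimal value. The same failure occurs in a one-dimensional quadratic problem with countably many linear constraints and independent normal noise.
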